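# Self-organized Formation of Prescribed Polygons on a Ring without Leaders, Memory or Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a swarm can take a prescribed shape, at a prescribed size, when no robot is distinguished and none is told the number of robots. The robots move synchronously in the plane, are linked in an oriented ring, and share coordinate axes and a unit of length. Each senses the relative positions of eight neighbors on either side, and has no identifier, memory or communication. For every polygon we construct one smooth bounded feedback law that works for all sufficiently large group sizes. From almost every initial configuration, the group converges to an exponentially stable formation with a robot exactly at each vertex and the others exactly on the sides, as nearly evenly spaced as desired. More generally, any family of targets, one for each group size, whose second differences tend to zero can be formed after an arbitrarily small perturbation. The law descends a finite-range potential whose only local minimum is the target, for all these sizes at once. Under a polynomial separation condition, which polygons can meet, a $C^1$ version has inverse-polynomial local convergence rate and noise tolerance. The perturbation cannot be omitted in general: some family of evenly spaced rectangles is formed by no $C^1$ law of any finite range. No bound on the duration of the global transient is claimed.

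## I. INTRODUCTION

A large robot team is easiest to build and repair when its members are interchangeable. Ideally they all run one local rule, which stays the same when the team grows or shrinks, and the required shape emerges from that rule.

Classical formation control gives each robot its own desired displacements, distances or bearings [2]. Affine formation control lets a few leaders steer the result, but the interaction weights are still designed robot by robot [3]. Self-organized methods take the opposite approach. Robotic morphogenesis produces shapes from identical rules, without prescribing them exactly [4]. Programmable assembly reaches prescribed shapes with seed robots and messages [5]. Recent moment-based control assigns no destinations, but it uses communication and its convergence guarantee is local [6].

Memoryless robots have been studied extensively in distributed computing. With a view of the whole group they can form patterns subject to a symmetry condition [7], also at a prescribed size [8]. With limited visibility, they can store data in their mutual distances. In this way arbitrary patterns have been formed when some robots start in a special arrangement [9], or when all start within sight of one another [10]. These algorithms need neither a ring nor a compass, but they are discontinuous and are given the number of robots. Closed chains with a bounded view along the chain have been studied for gathering [11].

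Yang, Xiao, Lyu, Zhou and Fang [1] proposed a compromise between prescription and self-organization on a ring of unknown size. Most robots move toward the midpoint of their neighbors. A few vertex robots count the adjacent chains by exciting an oscillation, and then impose the sides of a polygon. The authors identify the difficulty of reaching a specified shape by self-organization alone, and they leave more general shapes for future work.

This paper shows that, with a wider but fixed sensing range, neither the vertex robots nor the counting phase is needed, and that general shapes can be reached. The main results are as follows.

1. Every target family satisfying a genericity condition, called legibility, is formed from almost every initial configuration by one smooth static law of range eight (Theorem 3). Polygons and continuous closed curves can be sampled legibly with arbitrarily small error (Corollary 1).
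2. Under a polynomial form of legibility, the formation has polynomial stability and noise margins (Theorem 4).
3. Without legibility, there may be no $C^1$ law of any finite range (Theorem 5).

| | Yang et al. [1] | This paper |
|---|---|---|
| Distinguished robots | one per vertex, one of them anchored | none |
| Group size | estimated in a separate phase | no estimator |
| Sensing on each side | position and velocity of one neighbor | positions of eight neighbors |
| Law | linear | nonlinear, encodes the target |
| Shapes | evenly spaced polygons | all legible families |
| Initial configurations | all | almost all |

To our knowledge, this is the first law of bounded range that stabilizes arbitrary polygons of prescribed size almost globally, for unboundedly many group sizes, without leaders or internal states.

There are two obstacles. First, $2n$ robots that traverse the target for $n$ robots twice see exactly what $n$ correctly placed robots see. This is Angluin's covering argument [12], and multiply wound patterns are indeed stable for natural ring couplings [13]. Second, the robots' views of a fixed shape accumulate as $n$ grows, yet one smooth law must separate them all.

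We overcome the first obstacle with a potential that is stable only when exactly one robot is far from the midpoint of its neighbors on a given side. A change of coordinates of bounded range then carries its minimizers to the targets, for all sizes simultaneously. A barrier along a half-line, which this change of coordinates preserves, removes the second obstacle.

Several ingredients have precedents. Instability of two elements in the concave range of a potential is known from bistable chains and forward-backward diffusion [14], [15]. Pulling back a model potential is the method of navigation functions [16]. The shears we use resemble marker automorphisms of shift spaces [17] and coupling layers [18]. Storing data in positions appears in [9], [10].

Section II formulates the problem. Section III constructs the potential, and Section IV derives the control law. Section V treats robustness and limitations, and Section VI concludes.

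## II. PRELIMINARIES

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm. For a tuple of points, $\|\cdot\|_\infty$ is the largest Euclidean norm of an entry. Let $H_n=\{z\in\mathbb R^n:\sum_i z_i=0\}$. *Smooth* means $C^\infty$. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

We use the smooth nondecreasing step function $\theta$ that equals $0$ for $t\le0$, equals $1$ for $t\ge1$, and is otherwise given by
$$\theta(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}}.$$

### B. Ring graph

There are $n\ge3$ robots, at positions $q_i=(x_i,y_i)$, $i\in\mathbb Z_n$. The indices serve only the analysis. Let $L$ be the ring Laplacian, $(Lz)_i=2z_i-z_{i-1}-z_{i+1}$. The *offset* of robot $i$ is
$$(a_i,b_i)=q_{i-1}-2q_i+q_{i+1},$$
which is twice the vector from the robot to the midpoint of its neighbors. The map $q\mapsto(a,b)=-(Lx,Ly)$ identifies configurations modulo translation with $H_n\times H_n$. We call $(a,b)$ the *shape* of $q$.

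### C. Target formations

A *target family* consists of a set $\mathcal N\subseteq\{3,4,\dots\}$ and configurations $T^n=(X^n_l,Y^n_l)_{l\in\mathbb Z_n}$ for $n\in\mathcal N$. A *copy* of $T^n$ is obtained by translating it and cyclically shifting its indices. Rotation and scaling are not allowed.

Let $(A^n_l,B^n_l)$ be the offsets of $T^n$. We call the numbers $A^n_l$ *labels*. The family is *legible* if

- **(L1)** $\max_l\|(A^n_l,B^n_l)\|\to0$ as $n\to\infty$;
- **(L2)** the labels, over all pairs $(n,l)$, are nonzero and pairwise distinct.

Condition (L1) holds whenever the distances between consecutive points tend to zero.

Let $r^n_l$ be the distance from $A^n_l$ to the set consisting of $0$ and all other labels. In a legible family the labels accumulate only at $0$, so $r^n_l>0$. The family is *polynomially legible* if moreover $r^n_l\ge n^{-\nu}$ for a constant $\nu$.

### D. Problem formulation

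The *view* of range $R$ of robot $i$ is $o_i=(q_{i+j}-q_i)_{0<|j|\le R}\in\mathbb R^{4R}$, with indices modulo $n$. A *law of range $R$* is a map $f:\mathbb R^{4R}\to\mathbb R^2$. It is the same for all robots and all $n$, and it generates the dynamics
$$q_i(k+1)=q_i(k)+\Delta t\,f(o_i(k)).\tag{1}$$
As in [1], robots are points and collisions are not modeled.

A $C^1$ law *forms* a target family if, for every $n\in\mathcal N$,

- **(F1)** the copies of $T^n$ are at rest, and the linearized shape dynamics at each of them is Schur stable;
- **(F2)** for all $q(0)$ outside a closed set of measure zero, $q(k)$ converges to a copy of $T^n$.

An exceptional set is unavoidable, since a configuration with $q_{i+n/2}=q_i$ keeps this property under (1).

## III. COUNTING THROUGH GEOMETRY

### A. A potential whose minimizer records the group size

Define the slit and the admissible shapes by
$$S=\{0\}\times[0,\infty),\qquad \mathcal M_n=\{(a,b)\in H_n\times H_n:(a_i,b_i)\notin S\text{ for all }i\}.$$
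The set $\mathcal M_n$ is open and has full measure.

Let $w(a)=e^{-a}+a-a^2$, and let $s_*\approx1.26$ be the positive root of $e^s=1+2s$. Then $w'<0$ on $(0,\infty)$, $w'>0$ on $(-s_*,0)$, and $w'$ is strictly increasing on $(-\infty,-s_*]$. Also $w''<-1$ on $(0,\infty)$.

Define the barrier
$$J(a,b)=\frac{\theta(1-16t)}{t},\qquad t=a^2+\theta(-b).$$
It is smooth and nonnegative off $S$, and it tends to infinity at $S$. It vanishes outside
$$K=\{|a|\le\tfrac14,\ b\ge-1\},$$
and it satisfies $\partial_bJ\ge0$ and $a\,\partial_aJ\le0$. Put
$$W(a,b)=w(a)+\epsilon e^{-b}\big[1-\theta(2-4|a|)\,\theta(b+2)\big]+J(a,b).\tag{2}$$

The middle term vanishes on $K$. Its first two $a$-derivatives are supported in $\frac14\le|a|\le\frac12$, where $w'$ is bounded away from zero. They are uniformly $O(\epsilon)$, because $e^{-b}\theta(b+2)\le e^2$. We can therefore fix $\epsilon\in(0,1]$ so that, off $S$,

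- **(W1)** $W=w(a)+\epsilon e^{-b}$ for $|a|\ge\frac12$;
- **(W2)** $\partial_aW<0$ for $a>0$, and $\partial_aW\ge0$ for $-s_*\le a\le0$;
- **(W3)** $\partial_bW\ge0$ on $K$;
- **(W4)** $\partial_a^2W<0$ at all points outside $K$ with $a>0$.

Let $E_n(a,b)=\sum_iW(a_i,b_i)$ on $\mathcal M_n$.

**Theorem 1.** *There is a strictly increasing sequence $s_n>\ln(2n)$, $n\ge3$, such that, with*
$$\sigma^n=\big((n-1)s_n,\,-s_n,\dots,-s_n\big),$$
*the following hold for every $n$.*

1. *The sublevel sets of $E_n$ are compact subsets of $\mathcal M_n$.*
2. *The cyclic shifts of $(\sigma^n,0)$ are critical points with Hessian at least $\epsilon I$.*
3. *Every other critical point is a strict saddle.*

*Proof:* We have
$$E_n\ge\sum_i(e^{-a_i}-a_i^2)+\epsilon\sum_i(e^{-b_i}-e^2)+\sum_iJ(a_i,b_i).$$
Every $z\in H_n$ has an entry at most $-\max_i|z_i|/(n-1)$. Hence the first two sums are bounded below and tend to infinity with $\|a\|$ and $\|b\|$, respectively. The third is nonnegative and diverges at the slit. This proves 1).

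Next consider
$$\psi_n(s)=w'((n-1)s)-w'(-s)=e^s-e^{-(n-1)s}-2ns.$$
It is negative at $s_*$ and tends to infinity. It is convex for $s\ge1$, since there $\psi_n''\ge e-4e^{-2}>0$. So it has exactly one zero $s_n>s_*$, and
$$2ns_n<e^{s_n}<2ns_n+1,\qquad \psi_n'(s_n)>2n(s_n-1)>n.\tag{3}$$
Here we used $s_n>\ln(2n)>3/2$, which follows from the first inequality. Moreover $\psi_{n+1}(s_n)<-1$ and $\psi_{n+1}'(s)<e^s$ for $s\ge1$. Hence
$$s_{n+1}-s_n>e^{-s_{n+1}}.\tag{4}$$

A shape is critical exactly when $\nabla W(a_i,b_i)$ has the same value $(\lambda,\mu)$ for all $i$. By (W1), $(\sigma^n,0)$ is critical. For $u\in H_n$, write $u_i=-u_0/(n-1)+u_i'$ for $i\ne0$. The Hessian in the $a$ variables is
$$\frac{\psi_n'(s_n)}{n-1}u_0^2+(e^{s_n}-2)\|u'\|^2\ \ge\ \frac n{n-1}u_0^2+\|u'\|^2=\|u\|^2.$$
The Hessian in the $b$ variables is $\epsilon I$, and there are no mixed terms. This proves 2).

Now take any critical point. If all $a_i$ were zero, all $b_i$ would be negative, contradicting $b\in H_n$. So some $a_i$ is positive, and $\lambda<0$ by (W2). By (W2) again, every $a_i$ is either positive or less than $-s_*$. Both cases occur, because $a\in H_n$.

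By (W1), the negative entries share one value $-s<-s_*$, and $\mu<0$. By (W3), no offset lies in $K$.

If two entries $a_i,a_j$ are positive, the variation $(a_i+t,a_j-t)$ has negative second derivative by (W4). The point is then a strict saddle.

If only one entry is positive, it equals $(n-1)s>\frac12$. Then (W1) applies to every robot and gives $\psi_n(s)=0$ and $b_0=\dots=b_{n-1}$. Hence $s=s_n$ and $b=0$. $\square$

The minimizer thus singles out one robot and records $n$ in every offset. Its multiple covers remain critical, but they are saddles.

### B. Carrying the minimizers to the targets

Fix a legible family. Since the labels of $T^n$ are nonzero and sum to zero, we may index each target so that $A^n_0>0$. In this subsection $N$ is the actual number of robots, while $n$ runs over all of $\mathcal N$. None of the formulas involves $N$.

*First shear.* Let $\beta^n_l:\mathbb R\to[0,1]$ be smooth, equal to $1$ within $r^n_l/4$ of $A^n_l$, and supported within $r^n_l/3$ of it. These supports are pairwise disjoint, avoid $0$, and accumulate only at $0$.

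The discrete parabola $P^n_l=s_nl(n-l)/2$, $0\le l<n$, satisfies $-LP^n=\sigma^n$. Choose $C_n$ so that $t^n_l=Y^n_l-P^n_l+C_n\ge0$ for all $l$, and put
$$G^n_l(b)=t^n_l\,\theta\big(2n(b-B^n_l)+2\big).$$
This function is bounded and nondecreasing. It vanishes for $b\le B^n_l-\frac1n$ and equals $t^n_l$ for $b\ge B^n_l-\frac1{2n}$. Define
$$\Gamma_i=\sum_{n\in\mathcal N}\sum_{l\in\mathbb Z_n}\beta^n_{l-1}(a_{i-1})\,\beta^n_l(a_i)\,\beta^n_{l+1}(a_{i+1})\,G^n_l(b_i),$$
$$\tilde y=y-\Gamma,\qquad\tilde b=-L\tilde y=b+L\Gamma.\tag{5}$$

*Second shear.* Let $\omega_i=(\tilde b_i,\ \tilde b_{i+1},\ \tilde y_{i+1}-\tilde y_i)$, and consider the points
$$\omega^n_l=\big(\sigma^n_l,\ -s_n,\ s_n(n-1-2l)/2\big),\qquad n\in\mathcal N,\quad 0\le l\le n-2.$$
By Theorem 1 they are distinct and have no accumulation point.

Let $d^n_l$ be the smaller of $1$ and the distance from $\omega^n_l$ to the other points. Let $\chi^n_l:\mathbb R^3\to[0,1]$ be smooth, equal to $1$ within $d^n_l/4$ of $\omega^n_l$, and supported within $d^n_l/3$ of it. The supports are disjoint and locally finite. On each of them, the first two coordinates have constant signs. Put
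$$h^n_l=\sum_{j=0}^l(\sigma^n_j-A^n_j),\qquad c_n=\frac{h^n_0}{A^n_0}=\frac{\sigma^n_0}{A^n_0}-1>-1,$$
and define
$$F_i=\sum_{n\in\mathcal N}\Big[\chi^n_0(\omega_i)\,c_na_i+\sum_{l=1}^{n-2}\chi^n_l(\omega_i)\,h^n_l\Big],\qquad\tilde a_i=a_i+F_i-F_{i-1}.\tag{6}$$
Finally, set
$$\Psi_N(a,b)=(\tilde a,\ \tilde b-\tilde a).\tag{7}$$

**Theorem 2.** *For every $N\ge3$, the map $\Psi_N$ is a diffeomorphism of $\mathcal M_N$ that commutes with cyclic shifts. For $n\in\mathcal N$, it sends the shape of $T^n$ to $(\sigma^n,0)$. Moreover,*
$$V_N(q):=E_N(\Psi_N(a,b))=\sum_{i\in\mathbb Z_N}U(q_{i-4},\dots,q_{i+4})\tag{8}$$
*for one translation-invariant function $U$ that does not depend on $N$.*

*Consequently, for $n\in\mathcal N$ and modulo translations, $V_n$ has compact sublevel sets, the copies of $T^n$ are nondegenerate minima, and all other critical points are strict saddles.*

*Proof:* We treat the three maps in turn.

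a) Near a point with $a_i\ne0$, only finitely many $\beta^n_l(a_i)$ are nonzero. Near a point with $b_i<0$, only finitely many $G^n_l(b_i)$ are nonzero, by (L1). So $\Gamma_i$ is smooth wherever $(a_i,b_i)\notin S$.

Fix $a$. At most one term of $\Gamma_i$ is present, so $\Gamma_i$ is a smooth, bounded, nondecreasing function of $b_i\in\mathbb R$. The map $b\mapsto\tilde b$ of $H_N$ is a bounded perturbation of the identity, hence proper.

Its Jacobian is $I+LD$, with $D\succeq0$ diagonal. This matrix is invertible, because $LD$ has the same eigenvalues as $D^{1/2}LD^{1/2}\succeq0$. A proper local diffeomorphism of a Euclidean space is a global one, by Hadamard's theorem. So $b\mapsto\tilde b$ is a diffeomorphism of $H_N$.

If $a_i=0$, then $\Gamma_{i-1}=\Gamma_i=\Gamma_{i+1}=0$, and so $\tilde b_i=b_i$. Thus $(a_i,b_i)\in S$ if and only if $(a_i,\tilde b_i)\in S$. It follows that $(a,b)\mapsto(a,\tilde b)$ is a diffeomorphism of $\mathcal M_N$.

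b) Fix $\tilde b$. It determines $\tilde y$ up to a constant, and hence every $\omega_i$. Thus $F_i=\kappa_ia_i+\tau_i$, with coefficients depending smoothly on $\tilde b$ and with $\kappa_i>-1$. By the signs on the supports,
$$\kappa_i\ne0\ \Rightarrow\ \tilde b_i>0>\tilde b_{i+1},\qquad\quad \tau_i\ne0\ \Rightarrow\ \tilde b_i<0\text{ and }\tilde b_{i+1}<0.$$
Therefore
$$\tilde a_i=\begin{cases}(1+\kappa_i)a_i,&\tilde b_i\ge0,\\ a_i-\kappa_{i-1}a_{i-1}+\tau_i-\tau_{i-1},&\tilde b_i<0.\end{cases}$$
This system is inverted by solving first at the indices with $\tilde b_i\ge0$, which include all indices with $\kappa_i\neq0$, and then at the others.

By (6) the coordinate sum is preserved. The first case shows that $(a_i,\tilde b_i)\in S$ if and only if $(\tilde a_i,\tilde b_i)\in S$. So $(a,\tilde b)\mapsto(\tilde a,\tilde b)$ is a diffeomorphism of $\mathcal M_N$.

c) The linear map $(\tilde a,\tilde b)\mapsto(\tilde a,\tilde b-\tilde a)$ also preserves $\mathcal M_N$. All three maps commute with cyclic shifts.

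At $T^n$ we have $\Gamma_l=t^n_l$, so $\tilde y_l=P^n_l-C_n$ and $\tilde b=\sigma^n$. Hence $\omega_l=\omega^n_l$ and $F_l=h^n_l$ for $l\le n-2$. The second coordinate of $\omega_{n-1}$ is positive, so $F_{n-1}=0=h^n_{n-1}$. Thus $\tilde a=\sigma^n$, and the image is $(\sigma^n,0)$.

Finally, $\tilde y_j$ depends on $q_{j-2},\dots,q_{j+2}$. The pair $(\tilde a_i,\tilde b_i)$ depends on $a_{i-1}$, $a_i$ and $\tilde y_{i-2},\dots,\tilde y_{i+2}$. This gives (8) with $U=W(\tilde a_i,\tilde b_i-\tilde a_i)$. The last assertion follows from Theorem 1. $\square$

Call a 9-tuple of points a *window*. The smoothness and slit-preservation arguments above are local. They show that $U$ is smooth on the open set $O$ of windows whose seven interior offsets avoid $S$.

## IV. FORMATION CONTROL BASED ON THE POTENTIAL

Take $R=8$. A view, with the robot itself inserted at the origin, contains nine windows. Let $\Omega\subset\mathbb R^{32}$ be the open set of views for which all nine lie in $O$.

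By (8), $\nabla_{q_i}V_N=g(o_i)$ for one smooth function $g:\Omega\to\mathbb R^2$. It is the sum of nine partial gradients of $U$. By the chain rule, this remains true when views wrap around a short ring.

The function $g$ is unbounded, so each robot scales it by a gain computed from its own view. For $p\in O$, let $\varrho(p)$ be half the supremum of those $\varrho\le1$ such that the $\|\cdot\|_\infty$-ball of radius $\varrho$ about $p$ lies in $O$ and $\|\nabla^2U\|\le1/\varrho$ on it. Put
$$\bar\alpha(o)=\frac{\min_p\varrho(p)}{9+\|g(o)\|},$$
where the minimum is over the nine windows of $o$. This function has a positive lower bound on each compact subset of $\Omega$.

Let $(\pi_j)_{j\ge1}$ be a locally finite smooth partition of unity on $\Omega$ with compact supports. Choose $\epsilon_j>0$ such that
$$\epsilon_j\le\inf_{\operatorname{supp}\pi_j}\bar\alpha,\qquad \|\epsilon_j\pi_jg\|_{C^j}\le2^{-j}\delta.$$
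With $\alpha=\sum_j\epsilon_j\pi_j$, the control law is
$$f(o)=\begin{cases}-\alpha(o)\,g(o),&o\in\Omega,\\ 0,&o\notin\Omega.\end{cases}\tag{9}$$
The series for $f$ converges in every $C^k$ norm, so $f$ is smooth on $\mathbb R^{32}$. For a small enough $\delta$,
$$0<\alpha\le\bar\alpha\ \text{ on }\Omega,\qquad\|f\|\le1,\qquad\|f(o)-f(o')\|\le\tfrac14\|o-o'\|_\infty.\tag{10}$$

**Theorem 3.** *Every legible target family is formed by a smooth bounded law of range eight, namely (9). The same law works for every $\Delta t\in(0,1]$.*

*Proof:* Fix $n\in\mathcal N$ and write $V=V_n$, $g_i=g(o_i)$ and $\alpha_i=\alpha(o_i)$. We show that $V$ decreases, that trajectories converge, and that saddles are almost never reached.

a) *Descent.* Let the shape of $q$ lie in $\mathcal M_n$, and let $\xi_i=-\Delta t\,\alpha_ig_i$ be the step of robot $i$. For every window $p$ containing that robot, (10) gives
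$$\|\xi_i\|\le\varrho(p),\qquad \frac1{\varrho(p)}\le\frac1{9\alpha_i}.$$
So every window stays in $O$ along the step. By Taylor's formula, the second-order remainder of its term in (8) is at most $\sum_{i\in p}\|\xi_i\|^2/(18\alpha_i)$. Each robot occupies nine window positions in total. Summing over the windows yields
$$V(q+\xi)\le V(q)-\Big(\Delta t-\frac{\Delta t^2}2\Big)\sum_i\alpha_i\|g_i\|^2\le V(q)-\frac{\Delta t}2\sum_i\alpha_i\|g_i\|^2.\tag{11}$$

b) *Convergence.* By (11) and Theorem 2, the shapes remain in a compact subset of $\mathcal M_n$. On this set the gains are bounded above and away from zero, and the derivative of $\Psi_n$ has a bounded inverse. The values $V_k=V(q(k))$ decrease to a limit $V_*$, and
$$V_k-V_{k+1}\ge c\,\|\nabla V(q(k))\|\,\|q(k+1)-q(k)\|\tag{12}$$
for some $c>0$. If some $V_k$ equals $V_*$, the trajectory is stationary from then on. Suppose this does not happen.

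The function $E_n$ is definable in the real exponential field, which is o-minimal [19]. Its sublevel sets are bounded, so Kurdyka's inequality applies ([20]; see [21] for the concave form). It provides $\eta>0$ and a continuous, concave, increasing function $\varphi:[0,\eta)\to[0,\infty)$, of class $C^1$ on $(0,\eta)$, such that
$$\varphi'(E_n-V_*)\,\|\nabla E_n\|\ge1\quad\text{wherever }V_*<E_n<V_*+\eta.$$
Along the trajectory, $\|\nabla V\|$ is at least a constant multiple of $\|\nabla E_n\|$ at the corresponding point. Concavity and (12) therefore give, for large $k$ and some $c'>0$,
$$\varphi(V_k-V_*)-\varphi(V_{k+1}-V_*)\ge c'\|q(k+1)-q(k)\|.$$
The left side telescopes, so $q(k)$ converges. Its limit is at rest and has its shape in $\mathcal M_n$. It is thus a critical point of $V$.

c) *Identification of the limit.* Let $\Phi$ be the update map (1) on $\mathbb R^{2n}$. By (10), $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz in $\|\cdot\|_\infty$. So all eigenvalues of $D\Phi$ lie within $\frac12$ of $1$, and $D\Phi$ is everywhere invertible. At a critical point,
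$$D\Phi=I-\Delta t\,\Lambda\nabla^2V,\qquad\Lambda=\operatorname{diag}(\alpha_iI_2)\succ0.$$
This matrix is similar to $I-\Delta t\,\Lambda^{1/2}\nabla^2V\Lambda^{1/2}$. At a strict saddle it therefore has an eigenvalue greater than $1$.

For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set [22, Theorem 2]. By Theorem 2, almost every trajectory thus converges to a copy of $T^n$.

At such a copy, $\nabla^2V$ is positive semidefinite and its kernel consists of the translations. The other eigenvalues of $D\Phi$ lie in $[\frac12,1)$, which proves (F1). Near a copy the steps decay geometrically, so the set of initial configurations converging to a copy is open. This proves (F2). $\square$

**Corollary 1.** *Let $\varepsilon_n>0$ be arbitrary.*

1. *Every family satisfying (L1) becomes legible after each point of $T^n$ is moved by at most $\varepsilon_n$. In particular, for every continuous closed curve $\gamma:\mathbb R/\mathbb Z\to\mathbb R^2$, a smooth bounded law of range eight forms a family with $\|T^n_l-\gamma(l/n)\|\le\varepsilon_n$ for all $n\ge3$.*
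2. *Take a polygon with $m\ge3$ vertices. For each $n\ge2m$, divide its sides evenly into $n_1,\dots,n_m\ge2$ segments, where $\sum_jn_j=n$ and $n_j\ge cn$ for a fixed $c>0$. Then a smooth bounded law of range eight forms a family with a robot exactly at each vertex and every other robot exactly on its side, within $\varepsilon_n$ of its division point. If $\varepsilon_n\ge n^{-C}$ for a constant $C$, this family can be chosen polynomially legible.*

The proof is in Appendix A.

**Remark 1.** The law does not change when robots join or leave. Once the ring is closed again with a size in $\mathcal N$, any random displacement with a density, however small, leads to the correct formation with probability one. The roles of vertex robots are assigned anew by the dynamics.

**Remark 2.** Targets of different sizes need not resemble each other. For example, one law can form a triangle when a large $n$ is prime and a square otherwise. In the final formation, each robot can also read $n$ and its own rank from its offset, by (L2). The count that precedes formation in [1] is here a by-product of it.

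## V. ROBUSTNESS AND LIMITATIONS

Reading a rank from an offset might appear to require unlimited precision. The next result shows that $O(\log n)$ fractional bits per measured coordinate suffice to hold the formation. Let $e(q)$ be the distance from $q$ to the set of copies of $T^n$.

**Theorem 4.** *For a polynomially legible family there are a constant $C$ and a bounded $C^1$ law of range eight that forms the family for every $\Delta t\in(0,1]$ and has the following property.*

*Let $n\in\mathcal N$. Suppose that at every step each view is corrupted by an arbitrary error of $\|\cdot\|_\infty$-norm at most $\zeta$. If $\zeta\le n^{-C}$ and $e(q(0))\le n^{-C}$, then for all $k$,*
$$e(q(k))\le n^C\Big[(1-\Delta t\,n^{-C})^k\,e(q(0))+\zeta\Big].$$

The proof is in Appendix B.

It is also natural to ask whether the small unevenness in Corollary 1 is an artifact of the construction. For general families it is not.

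**Theorem 5.** *There is a family of evenly spaced rectangles that converges to the unit square, satisfies (L1), and is formed by no $C^1$ law of any finite range, for any $\Delta t>0$.*

The proof is in Appendix C. By Corollary 1, arbitrarily small perturbations of this same family are formed with range eight. The rectangles vary with $n$, so Theorem 5 does not decide whether one fixed polygon can be formed with exactly even spacing.

Three further limitations should be noted. The law encodes the whole target family and is much more complicated than the midpoint rule. Theorem 4 is local, and we have no bound on the time needed to enter its region. Finally, the results are theoretical, and no simulations or experiments are reported.

## VI. CONCLUSION

On an oriented ring with a common frame, identical robots without memory or communication can form any legible target family from almost every initial configuration, using one smooth law of range eight. This includes every polygon at its prescribed size, with nearly even spacing, and arbitrarily accurate samplings of every continuous closed curve. The geometry of the formation takes over the work of informed robots and size estimators. It remains open whether nearest-neighbor sensing suffices, whether the common frame can be removed, and whether the global transient can be made polynomial in $n$.

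## APPENDIX

### A. Proof of Corollary 1

For 1), perturb the $x$-coordinates independently and uniformly by at most $\min(\varepsilon_n,1/n)$. Condition (L1) persists. Each label, and each difference of two labels, is a nonconstant affine function of the perturbations. So (L2) holds almost surely. Samples of a continuous closed curve satisfy (L1) by uniform continuity, and Theorem 3 applies.

For 2), choose the common $x$-axis so that it is perpendicular to no side. Keep the vertices fixed. Slide every other point along its side so that its $x$-coordinate changes by an independent uniform variable in $[-\delta_n,\delta_n]$, where $\delta_n=c_0\min(\varepsilon_n,1/n)$. For a small constant $c_0$, the points move by at most $\varepsilon_n$ and keep their order on their sides. All offsets then have norm at most $C_0/n$ for a constant $C_0$, which gives (L1).

No two vertices have adjacent indices, so every label of size $n$ depends on one of the variables with a coefficient of modulus at least $1$. The same holds for $A^n_l-A^n_{l'}$ with $l\ne l'$:

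- If $l$ is not a vertex, the coefficient of $X^n_l$ is $-2$ or $-3$. The case of $l'$ is symmetric.
- If both are vertices, then $\{l\pm1\}\ne\{l'\pm1\}$ because $n\ge6$, and some coefficient is $\pm1$.

Each of these quantities therefore lies within $\tau$ of a given number with probability at most $\tau/\delta_n$.

Choose the targets in increasing order of $n$. Require the labels of size $n$ to be at least $\tau_n=\delta_nn^{-3}$ away from $0$, from one another and from all earlier labels. There are fewer than $n^3$ requirements, so a union bound shows that they can all be met. This gives (L2), and Theorem 3 applies.

Finally, suppose $\varepsilon_n\ge n^{-C}$, and compare a label of size $n$ with one of size $n'>n$. If $n'\ge2C_0/\tau_n$, the latter has modulus at most $\tau_n/2$, so their distance is at least $\tau_n/2$. Otherwise $n'$ is polynomially bounded in $n$, and their distance is at least $\tau_{n'}\ge n^{-O(1)}$. $\square$

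### B. Proof of Theorem 4

Call a positive quantity *moderate* if it lies between $n^{-C'}$ and $n^{C'}$ for a constant $C'$. The numbers $r^n_l$ are moderate by hypothesis. By (3) and (4), so are $e^{s_n}$, $d^n_l$ and $1+c_n$.

Hence there is a moderate $\rho_n\le1/n$ such that all cutoffs in (5) and (6) are constant within distance $\rho_n$ of each window of $T^n$. The change of coordinates is affine there. The linear part of $(a,b)\mapsto(\tilde a,\tilde b)$ replaces $(a_0,a_1)$ by
$$\big((1+c_n)a_0,\ a_1-c_na_0\big)$$
and fixes the other coordinates. This linear map and its inverse have moderate norms.

After shrinking $\rho_n$ to another moderate value, (W1) applies on these balls. The first three derivatives of $U$ are then polynomially bounded on them. The nonzero eigenvalues of $L$ lie in $[16/n^2,4]$. With Theorem 1, this shows that the Hessian of $V_n$ at $T^n$ has moderate eigenvalues transverse to the translations. By the bound on third derivatives, the same holds throughout a ball of moderate radius about $T^n$.

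It also follows that $\bar\alpha$ has a moderate lower bound within $\rho_n/2$ of each view of $T^n$. Let $\pi^n_l$ be a smooth $[0,1]$-valued cutoff supported in that ball, equal to $1$ on the ball of half the radius, and with polynomially bounded derivative. These supports are disjoint, because each determines its central label, and they are locally finite in $\Omega$. Replace $\alpha$ in (9) by
$$\alpha'=\frac12\Big(\alpha+\sum_{n,l}n^{-C_1}\pi^n_l\Big).$$
For large $C_1$, the $C^1$ norms of $n^{-C_1}\pi^n_lg$ are uniformly small and tend to zero, and $n^{-C_1}\le\bar\alpha$ on the supports. The new law is therefore $C^1$ and satisfies (10). The proof of Theorem 3 applies to it unchanged.

Consider $Z(q)=\sqrt{V_n(q)-V_n(T^n)}$ within a moderate distance of the translates of $T^n$. There, the Hessian bounds show that $Z/e$ is bounded above and below by moderate quantities, that $Z$ has a polynomially bounded Lipschitz constant, and that $\|\nabla V_n\|\ge n^{-O(1)}Z$. All gains are at least $n^{-C_1}/2$.

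By (11), an error-free step multiplies $Z$ by at most $1-\Delta t\,n^{-O(1)}$. By (10), the errors change each robot's step by at most $\Delta t\,\zeta/4$. So for a constant $C_2$,
$$Z(q(k+1))\le(1-\Delta t\,n^{-C_2})\,Z(q(k))+\Delta t\,n^{C_2}\zeta,$$
as long as the step stays in this region. Iterating gives
$$Z(q(k))\le(1-\Delta t\,n^{-C_2})^kZ(q(0))+n^{2C_2}\zeta.$$
Each step has length at most $n^{O(1)}(e(q(k))+\zeta)$. For sufficiently large $C$, induction therefore keeps the trajectory in the region, and the claimed estimate follows. $\square$

### C. Proof of Theorem 5

Fix a range $R$ and a large integer $M\ge2R$. For each integer $j\in[M,M+\sqrt M]$, consider two axis-parallel rectangles, traversed counterclockwise by $n=4j+2$ robots at spacing $1/M$. The *wide* rectangle has $j+1$ segments on each horizontal side and $j$ on each vertical side. The *tall* rectangle has these numbers exchanged.

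A view spans $2R$ segments and so contains at most one corner. All these rectangles therefore exhibit the same $4+4(2R-1)=8R$ views. Let $z\in\mathbb R^P$, with $P=64R^2$, collect the entries of $\Delta t\,Df$ at these views. The Jacobian of the shape dynamics at each wide rectangle is an affine function of $z$, and this function does not depend on $f$.

By the Schur–Cohn criterion, Schur stability of this Jacobian is decided by the signs of $O(M)$ polynomials in $z$ of degree $O(M^2)$. A collection of $K_0\ge P$ real polynomials of degree at most $D_0$ in $P$ variables realizes at most $(O(K_0D_0/P))^P$ sign vectors [23]. Hence, as $z$ varies, the set
$$\{j:\text{the Jacobian at the wide rectangle }j\text{ is Schur stable}\}$$
takes at most $M^{O(R^2)}$ values. There are at least $2^{\lfloor\sqrt M\rfloor}$ subsets of indices. For large $M$, some subset $\mathcal J$ never occurs.

Prescribe the wide rectangle for $j\in\mathcal J$ and the tall one for $j\notin\mathcal J$. Suppose a $C^1$ law of range $R$ forms these targets. By (F1) it vanishes on all $8R$ views, so every wide rectangle is at rest.

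The wide rectangles with $j\in\mathcal J$ are Schur stable, by (F1). Those with $j\notin\mathcal J$ are not, since otherwise they would attract an open set of shapes, contrary to (F2). So $\mathcal J$ occurs, a contradiction.

Carry out this construction for $R=1,2,\dots$, with $M=M_R$ increasing fast enough that the sets of sizes are disjoint. The union of the prescribed targets converges to the unit square, satisfies (L1), and defeats every finite range. $\square$
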